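\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Tm}{\mathit{Tm}}
\newcommand{\Fm}{\mathit{Fm}}
\newcommand{\Expr}{\mathit{Expr}}
\newcommand{\Jref}{\mathsf{J}_{\mathit{ref}}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent{\it Proof. }}
\def\qed{\hfill$\lhd$\par\medskip}

\title{On the completeness of the logic of sharp injective justification models:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V.~Krupski axiomatized the sharp injective basic justification models by a decidable
logic $\Jref$. His proof combines a nondeterministic saturation procedure with a theory
of most general unifiers for conditional problems with a second-order variable. We give
a short self-contained proof of soundness, completeness and decidability, for the same
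calculus and the same semantics, that uses neither tool. The countermodel is read off a
maximal consistent set with the help of a substitution that minimizes the size of one
finite set. The proof also shows that $\Jref$ is coNP-complete.
\end{abstract}

\section{Introduction}
A basic justification model assigns to each justification term $t$ the set of formulas
that $t$ justifies. In his analysis of Russell's Prime Minister example, Artemov
\cite{ArtEMJ} worked with models that have two further properties. They are {\em sharp}:
the term $s\cdot t$ justifies exactly what one step of {\em Modus ponens} yields from
$s$ and $t$. They are also {\em injective}: no term justifies two different formulas.
Artemov asked for an axiomatization of this class. Krupski \cite{Kru17} answered with
the logic $\Jref$ and proved that it is sound, complete and
decidable.\footnote{In the later journal version \cite{Kru20}, injective models are
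called {\em single-conclusion}. We have not had access to that text. All definitions
and comparisons here refer to \cite{Kru17}.}

The completeness proof in \cite{Kru17} rests on the unification theory of
\cite{KruJLC,KruTCS}, which supplies a unifiability test, most general unifiers and
their finite representations. A saturation procedure alternates propositional
decomposition, closure under the justification axioms and recomputation of the unifier.
Every new unifier can create new formulas to be processed, so termination needs an
argument. One must then turn failed runs into derivations, and complete the output of a
successful run by a further fixed-point construction.

We prove the same theorem without this machinery. Take a maximal consistent set $\Gamma$
that omits a given formula $F$, and call two expressions equivalent if the justification
assertions in $\Gamma$ force them to be equal. Fix a finite set $\Sigma$ that consists,
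roughly, of the parts of $F$. Consider the substitutions that send each expression to an
equivalent one and map $\Sigma$ without creating new structure, and choose one for which
the image of $\Sigma$ is smallest. On this image equivalence is equality
(Lemma~\ref{MIN}), so there $\Gamma$ assigns at most one formula to each term. The
countermodel is the sharp model generated by the resulting values of the atoms. The only
outside fact needed for completeness is Lindenbaum's lemma. Since the image is no larger
than $\Sigma$, we also obtain decidability, with a coNP upper bound that is not stated
in \cite{Kru17}.

Several ingredients are borrowed. The passage from maximal consistent sets to basic
models goes back to Mkrtychev \cite{Mkr}, and Artemov \cite{ArtEMJ} observed that a
sharp model is determined by its atoms. The step that shrinks the image in
Lemma~\ref{MIN} is the variable elimination step of Robinson \cite{Rob}. Guessing a
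finite part of a model is a standard route to complexity bounds in justification logic
(cf.\ \cite{Kuz}). The soundness proof follows the plan of \cite{Kru17}. Our
contribution is the replacement of unification theory, saturation and completion by a
single minimal choice.

\section{Preliminaries}
\subsection{Basic justification models (cf.\ \cite{ArtEMJ})}
For disjoint countable sets $P^0$ and $J^0$ of atoms, the terms and formulas of the
language $L(P^0,J^0)$ are given by
$$
\Tm^0 ::= J^0\mid \Tm^0\cdot\Tm^0,\qquad
\Fm^0 ::= \bot\mid P^0\mid \Fm^0\to\Fm^0\mid \Tm^0{:}\Fm^0 .
$$
Other connectives are abbreviations. Formulas $t{:}A$ are called {\em assertions}. For
sets of formulas $S,T$ put
$$
S\rhd T=\{B\mid (A\to B)\in S\text{ for some }A\in T\}.
$$
A {\em basic justification model} $M=\langle L(P^0,J^0),*\rangle$ gives each formula $A$
a value $A^*\in\{0,1\}$ and each term $t$ a value $t^*\subseteq\Fm^0$, so that $\bot$
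and $\to$ obey the classical truth tables and
$$
(t{:}A)^*=1\Leftrightarrow A\in t^*,\qquad s^*\rhd t^*\subseteq(s\cdot t)^*.
$$
The model is {\em sharp} if the last inclusion is always an equality, and {\em
injective} if $|t^*|\le 1$ for every $t$.

Choose a truth value for each atom in $P^0$ and a set of at most one formula for each
atom in $J^0$. The recursion $(s\cdot t)^*=s^*\rhd t^*$, followed by the recursion on
formulas, extends this choice to a sharp model. It is injective because
$|S\rhd T|\le|S|$. We call it the model {\em generated} by the chosen values.

\subsection{Unification}
We need only the definitions from \cite{Kru17}. Let $P$ and $J$ be disjoint countably
infinite sets. The language $L^v(P,J)$ has the grammar
$$
\Tm ::= J\mid \Tm\cdot\Tm,\qquad
\Fm ::= \bot\mid P\mid v_{\Tm}\mid \Fm\to\Fm\mid \Tm{:}\Fm .
$$
Put $\Expr=\Tm\cup\Fm$. The {\em variables} are the members of $P\cup J$ and the
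formulas $v_t$. Thus an expression is a variable, or $\bot$, or a {\em compound}
expression $e_1\circ e_2$ with $\circ\in\{\to,\,:\,,\,\cdot\,\}$. A variable $v_t$ is
indivisible: $t$ does not count as its subexpression.

A {\em substitution} is a sort-preserving map from $\Expr$ into $\Expr$, or into the
expressions of some $L(P^0,J^0)$, that fixes $\bot$ and commutes with the three binary
operations. Its values on the variables determine it and can be chosen independently of
one another. We write $e\sigma$ for the value of $\sigma$ at $e$. A substitution
$\sigma$ is {\em comprehensive} if all terms $s,t$ satisfy
\begin{equation}\label{COMP}
s\sigma=t\sigma\ \Rightarrow\ v_s\sigma=v_t\sigma .
\end{equation}

\begin{defin}\rm
A {\em unifier} of a finite set of assertions $G=\{t_1{:}F_1,\ldots,t_n{:}F_n\}$ is a
comprehensive substitution $\theta\colon\Expr\to\Expr$ such that $\theta^2=\theta$ and
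$$
t_i\theta=t_j\theta\ \Rightarrow\ F_i\theta=F_j\theta\qquad(1\le i,j\le n).
$$
The notation $e=e'\bmod G$ means that $e\theta=e'\theta$ for all unifiers $\theta$ of
$G$.
\end{defin}

Call a finite set $\Sigma\subset\Expr$ {\em closed} if it contains all subexpressions of
its members and, for all terms $s,t$,
$$
t\in\Sigma\ \Leftrightarrow\ v_t\in\Sigma,\qquad\quad
s\cdot t\in\Sigma\ \Rightarrow\ (v_t\to v_{s\cdot t})\in\Sigma .
$$
Every formula $F$ lies in a closed set $\Sigma_F$ whose cardinality is linear in the
length of $F$. Indeed, take the subformulas of $F$ and all terms written in $F$,
including the subterms of subscripts. Then add $v_t$ for each of these terms $t$, and
$v_t\to v_{s\cdot t}$ for each of these terms of the form $s\cdot t$.

It is enough to secure comprehension on a closed set.

\begin{lem}\label{EXT}
Let $\Sigma$ be closed, let $\sigma$ be a substitution into a language $L$ that
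satisfies \eqref{COMP} for $s,t\in\Sigma$, and let $g$ be any map from terms of $L$ to
formulas of $L$. Put $z\hat\sigma=z\sigma$ for $z\in P\cup J$, and
$$
v_t\hat\sigma=
\begin{cases}
v_s\sigma & \text{if $t\sigma=s\sigma$ for a term $s\in\Sigma$},\\
g(t\sigma) & \text{if there is no such $s$}.
\end{cases}
$$
Then $\hat\sigma$ is a comprehensive substitution that agrees with $\sigma$ on
$\Sigma\cup\Tm$.
\end{lem}
\proof By \eqref{COMP}, the choice of $s$ does not matter. Terms are built from $J$
alone, so $t\hat\sigma=t\sigma$. The value $v_t\hat\sigma$ depends only on this term,
hence $\hat\sigma$ is comprehensive. If $v_t\in\Sigma$, we may take $s=t$. So
$\hat\sigma$ and $\sigma$ agree on the variables in $\Sigma$, and therefore on $\Sigma$.
\qed

\section{Referential justification logic $\Jref$}
Unification axioms were introduced by Artemov and Stra{\ss}en \cite{ArtStr} and
developed for single-conclusion proofs in \cite{KruAPAL}. The variable $v_t$, read as
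``the formula justified by $t$'', comes from \cite{KruJLC,KruTCS}. The following
semantics and calculus are those of \cite{Kru17}.

\begin{defin}\rm
An {\em interpretation} in a model $M=\langle L(P^0,J^0),*\rangle$ is a comprehensive
substitution $\sigma$ into $L(P^0,J^0)$ such that all $t\in\Tm$ satisfy
\begin{equation}\label{REF}
(t\sigma)^*\ne\emptyset\ \Rightarrow\ v_t\sigma\in(t\sigma)^* .
\end{equation}
We write $\langle\sigma,M\rangle\models F$ for $(F\sigma)^*=1$.
\end{defin}

\begin{lem}\label{LOCAL}
Suppose that a substitution $\sigma$ into the language of $M$ satisfies \eqref{COMP} and
\eqref{REF} for all terms in a closed set $\Sigma$. Then some interpretation in $M$
agrees with $\sigma$ on $\Sigma$.
\end{lem}
\proof Apply Lemma~\ref{EXT}, choosing $g(u)\in u^*$ if $u^*\ne\emptyset$ and
$g(u)=\bot$ otherwise. In the first case of the definition of $v_t\hat\sigma$, condition
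\eqref{REF} is inherited from $s$. In the second it holds by the choice of $g$. \qed

The logic $\Jref$ has the rule {\em Modus ponens} and these axioms in $L^v(P,J)$:
\begin{description}
\item[(A0)] the classical propositional axioms,
\item[(A1)] $s{:}(A\to B)\to(t{:}A\to[s\cdot t]{:}B)$, \hfill(Application)
\item[(A2)] $\bigwedge G\to(A\leftrightarrow B)$, \ provided $A=B\bmod G$,
\hfill(Unification)
\item[(A3)] $t{:}A\to t{:}v_t$, \hfill(Assignment)
\item[(A4)] $[s\cdot t]{:}v_{s\cdot t}\to s{:}(v_t\to v_{s\cdot t})\wedge t{:}v_t$.
\hfill(Sharpness)
\end{description}
Here $G$ ranges over finite sets of assertions. Allowing $G=\emptyset$ adds only
tautologies, since the identity is then a unifier.

\begin{theo}\label{SOUND}
If $\Jref\vdash F$, then $\langle\sigma,M\rangle\models F$ for every sharp injective
basic justification model $M$ and every interpretation $\sigma$ in $M$.
\end{theo}
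\proof {\em Modus ponens} preserves truth. Axioms (A0) and (A1) hold in every basic
model, and (A3) holds by \eqref{REF}.

Case (A2). Let $G=\{t_1{:}F_1,\ldots,t_n{:}F_n\}$, let $A=B\bmod G$, and assume
$\langle\sigma,M\rangle\models\bigwedge G$. Take a closed set $\Sigma$ containing the
axiom. Rename the atoms of $M$ so that $P^0\subseteq P\setminus\Sigma$ and
$J^0\subseteq J\setminus\Sigma$. Let $\tau\colon\Expr\to\Expr$ be the substitution that
agrees with $\sigma$ on the variables in $\Sigma$ and fixes all other variables.
Lemma~\ref{EXT}, with $g$ constantly $\bot$, gives a comprehensive $\theta=\hat\tau$
that agrees with $\sigma$ on $\Sigma$. It fixes the variables in
$(P\cup J)\setminus\Sigma$, and no other variable occurs in its values, so
$\theta^2=\theta$. If $t_i\theta=t_j\theta$, then $F_i\theta$ and $F_j\theta$ both lie
in $(t_i\sigma)^*$, and they coincide by injectivity. Thus $\theta$ is a unifier of $G$,
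and $A\sigma=A\theta=B\theta=B\sigma$.

Case (A4). Let $v_{s\cdot t}\sigma\in(s\sigma\cdot t\sigma)^*$. Sharpness gives
$C\in(t\sigma)^*$ with $(C\to v_{s\cdot t}\sigma)\in(s\sigma)^*$. By \eqref{REF} and
injectivity, $C=v_t\sigma$. So both conjuncts of the conclusion are true. \qed

\section{Completeness}
\begin{theo}\label{COMPLETE}
If $\Jref\nvdash F$, then $\langle\sigma,M\rangle\not\models F$ for some sharp injective
basic justification model $M$ and some interpretation $\sigma$ in $M$.
\end{theo}

Fix an underivable $F$ and put $\Sigma=\Sigma_F$. By Lindenbaum's lemma there is a
maximal $\Jref$-consistent set $\Gamma$ with $F\notin\Gamma$. It contains all axioms and
omits $\bot$, and $(A\to B)\in\Gamma$ iff $A\notin\Gamma$ or $B\in\Gamma$. For
$e,e'\in\Expr$ define
$$
e\sim e'\quad\Leftrightarrow\quad
e=e'\bmod G\ \text{ for some finite set of assertions }G\subseteq\Gamma .
$$

\begin{lem}\label{SIM}
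The relation $\sim$ is an equivalence with the following properties.
\begin{itemize}
\item[\rm(a)] $e_1\circ e_2\sim e_1'\circ e_2'$ iff $e_1\sim e_1'$ and $e_2\sim e_2'$.
\item[\rm(b)] If $s\sim t$, then $v_s\sim v_t$.
\item[\rm(c)] If $t{:}A\in\Gamma$ and $t{:}B\in\Gamma$, then $A\sim B$.
\item[\rm(d)] If $A\sim B$, then $A\in\Gamma\Leftrightarrow B\in\Gamma$.
\item[\rm(e)] If $e\sim e'$, then $e\theta=e'\theta$ for some substitution $\theta$.
\end{itemize}
\end{lem}
\proof For fixed $G$, equality mod $G$ is an equivalence that satisfies (a) and (b),
because unifiers are comprehensive substitutions. A unifier of $G\cup G'$ unifies both
$G$ and $G'$, so any two instances of $\sim$ have a common witness. Hence these
properties pass to $\sim$. For (c) take $G=\{t{:}A,\,t{:}B\}$. Axiom (A2) gives (d).
Finally, every finite set of assertions $G\subseteq\Gamma$ has a unifier: otherwise
$\bot\sim(\bot\to\bot)$ would hold vacuously, contrary to (d). This gives (e). \qed

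Below, (a)--(e) refer to this lemma. The next lemma is the main step.

\begin{lem}\label{MIN}
There is a substitution $\sigma\colon\Expr\to\Expr$ such that, for
$N=\{e\sigma\mid e\in\Sigma\}$,
\begin{itemize}
\item[\rm(i)] $e\sigma\sim e$ for all $e\in\Expr$;
\item[\rm(ii)] every compound member of $N$ equals $e\sigma$ for a compound
$e\in\Sigma$;
\item[\rm(iii)] $N$ contains all subexpressions of its members;
\item[\rm(iv)] equivalent members of $N$ are equal.
\end{itemize}
\end{lem}
\proof The identity satisfies (i) and (ii). Among all substitutions satisfying (i) and
(ii), choose $\sigma$ with $|N|$ least. By (ii), a compound member of $N$ has the form
$e_1\sigma\circ e_2\sigma$ with $e_1,e_2\in\Sigma$. This gives (iii).

Suppose that (iv) fails, and take distinct $z,w\in N$ with $z\sim w$ and least total
length. If neither is a variable, then by (e) both are compound and have the same main
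symbol. By (a) and (iii), one of the two pairs of their arguments is then a shorter
counterexample. So we may assume that $z$ is a variable. By (e), $z\theta=w\theta$ for
some $\theta$. Hence $z$ and $w$ have the same sort. Also $z$ does not occur in $w$,
since otherwise $w\theta$ would be longer than $z\theta$.

Let $\rho$ send $z$ to $w$ and fix all other variables, and consider
$\sigma\rho\colon e\mapsto(e\sigma)\rho$. By (a), $e\rho\sim e$ for all $e$, so
$\sigma\rho$ satisfies (i). Since $z\rho=w=w\rho$, the image of $\Sigma$ under
$\sigma\rho$ is
$$
\{u\rho\mid u\in N,\ u\ne z\},
$$
which has fewer elements than $N$. For $u\ne z$, the expression $u\rho$ is compound only
if $u$ is, so $\sigma\rho$ inherits (ii). This contradicts the choice of $\sigma$. \qed

\noindent{\it Proof of Theorem \ref{COMPLETE}.} Take $\sigma$ and $N$ from
Lemma~\ref{MIN}. For $t\in\Tm$ put
$$
E(t)=\{A\in N\cap\Fm\mid t{:}A\in\Gamma\}.
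$$
By (c) and (iv), $|E(t)|\le1$. By (i), (a) and (d), if one of the formulas $t{:}A$,
$(t\sigma){:}A$, $t{:}(A\sigma)$ is in $\Gamma$, then all three are. Therefore
$E(t\sigma)=E(t)$, and
\begin{equation}\label{VALUE}
E(t)=\{A\sigma\}\quad\text{whenever }A\in\Sigma\text{ and }t{:}A\in\Gamma .
\end{equation}

Treat the variables as atoms: with $P^0=P\cup\{v_t\mid t\in\Tm\}$ and $J^0=J$, the
expressions of $L(P^0,J^0)$ are exactly the members of $\Expr$. Let $M$ be the sharp
injective model generated by
$$
p^*=1\Leftrightarrow p\in\Gamma\quad(p\in P^0),\qquad\quad x^*=E(x)\quad(x\in J^0).
$$

\begin{lem}[Truth lemma]\label{TRUTH}
For every term $u\in N$ we have $u^*=E(u)$. For every formula $A\in N$ we have
$A^*=1\Leftrightarrow A\in\Gamma$.
\end{lem}
\proof Both claims are proved by structural induction, which stays inside $N$ by (iii).
For atoms they hold by definition.

By (ii), a compound term $u\in N$ equals $s\sigma\cdot t\sigma$ with
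$s\cdot t\in\Sigma$. Then $E(u)=E(s\cdot t)$, and $u^*=E(s)\rhd E(t)$ by the induction
hypothesis. If $(A\to B)\in E(s)$ and $A\in E(t)$, then $B\in N$ by (iii) and
$[s\cdot t]{:}B\in\Gamma$ by (A1). Thus
\begin{equation}\label{APP}
E(s)\rhd E(t)\subseteq E(s\cdot t).
\end{equation}
If $E(s\cdot t)$ is empty, this is an equality. Otherwise (A3) and (A4) show that
$\Gamma$ contains $[s\cdot t]{:}v_{s\cdot t}$, \ $s{:}(v_t\to v_{s\cdot t})$ and
$t{:}v_t$. As $\Sigma$ is closed, \eqref{VALUE} yields
$$
E(s\cdot t)=\{v_{s\cdot t}\sigma\},\qquad
E(s)=\{v_t\sigma\to v_{s\cdot t}\sigma\},\qquad E(t)=\{v_t\sigma\},
$$
so \eqref{APP} is again an equality. This proves the first claim.

For formulas, the cases of $\bot$ and $\to$ follow from the maximal consistency of
$\Gamma$. If $u{:}B\in N$, then $u,B\in N$. By the first claim, $(u{:}B)^*=1$ iff
$B\in E(u)$, that is, iff $u{:}B\in\Gamma$. \qed

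We check \eqref{COMP} and \eqref{REF} for terms $s,t\in\Sigma$. If $s\sigma=t\sigma$,
then $s\sim t$ by (i), so $v_s\sigma\sim v_s\sim v_t\sim v_t\sigma$ by (i) and (b). Both
ends lie in $N$, so they are equal by (iv). Next, $(t\sigma)^*=E(t)$ by the Truth lemma.
If this set is nonempty, then $t{:}v_t\in\Gamma$ by (A3), and the set is $\{v_t\sigma\}$
by \eqref{VALUE}.

By Lemma~\ref{LOCAL}, some interpretation $\hat\sigma$ in $M$ has $F\hat\sigma=F\sigma$.
This formula lies in $N$, and by (i) and (d) it is not in $\Gamma$. The Truth lemma
gives $\langle\hat\sigma,M\rangle\not\models F$. \qed

\begin{cor}
Derivability in $\Jref$ is decidable. Moreover, it is coNP-complete.
\end{cor}
\proof Fix a language $L(P^0,J^0)$ with infinitely many atoms of each sort. Given $F$,
consider the following finite data:
\begin{itemize}
\item a set $N$ of at most $|\Sigma_F|$ expressions of this language that contains all
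subexpressions of its members;
\item a sort-preserving map $\sigma\colon\Sigma_F\to N$ that respects $\bot$ and the
three binary operations;
\item a truth value for each atom in $N\cap P^0$, and a set of at most one formula from
$N$ for each atom in $N\cap J^0$.
\end{itemize}
Give the other atoms the values $0$ and $\emptyset$, and form the generated model. Call
the data a {\em certificate} if $(F\sigma)^*=0$ and \eqref{COMP}, \eqref{REF} hold for
all terms in $\Sigma_F$.

If a certificate exists, extend its $\sigma$ arbitrarily to the remaining variables.
Lemma~\ref{LOCAL} and Theorem~\ref{SOUND} then show that $\Jref\nvdash F$. Conversely,
if $\Jref\nvdash F$, the proof of Theorem~\ref{COMPLETE} provides a certificate, because
the values of $*$ on $N$ depend only on the atoms in $N$.

Number the atoms in $N$ consecutively, and write $N$ as a list without repetitions in
which each entry is $\bot$, an atom, or an operation symbol with pointers to two earlier
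entries. The data then have size polynomial in the length of $F$, and equality of
members of $N$ is equality of their positions. For terms $u\in N$ we have
$u^*\subseteq N$, since $\rhd$ only passes to subformulas. So one pass through the list
computes $*$ on $N$, and a certificate can be checked in polynomial time. Hence
underivability is in NP, and in particular it is decidable.

For coNP-hardness, note that a formula built from $P$, $\bot$ and $\to$ is derivable iff
it is a tautology. Indeed, a falsifying valuation, together with $x^*=\emptyset$ for
$x\in J$, generates a model in $L(P,J)$. Theorem~\ref{SOUND} applies to the
interpretation that fixes $P\cup J$ and sends every $v_t$ to $\bot$. \qed

\noindent{\bf Comments.} 1. The restriction to a finite set $\Sigma$ cannot be dropped,
because $\Gamma$ as a whole need not have a model. Every finite part of
$$
\{\,x_i{:}p_i,\ \ x_i{:}(p_{i+1}\to\bot)\mid i\ge0\,\}
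$$
is satisfiable in a sharp injective model, so this set is consistent. An interpretation
satisfying all of it in an injective model would make the lengths of the formulas
$p_i\sigma$ decrease forever.

2. The argument also covers the variant mentioned at the end of \cite{Kru17}, where
sharpness is not required. Delete the variables $v_t$ and all conditions on them from
the definitions. Then (A0)--(A2) are sound and complete for injective basic models. For
soundness take $\theta=\tau$ in case (A2). For completeness keep Lemma~\ref{SIM} without
(b) and Lemma~\ref{MIN}, and put $t^*=E(t)$ for every term $t$. The proof of \eqref{APP}
works for all $s,t$, so this defines an injective basic model. The formula part of the
Truth lemma then refutes $F\sigma$.

\end{document}
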